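# HOW MUCH INFORMATION CAN A STEERING COST MISS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The energy of the likelihood guidance in diffusion posterior sampling (DPS) has been proposed as a substitute for the expected information gain (EIG) of an experiment. We ask whether an experiment that needs little steering must be uninformative, and answer this for the standard Gaussian prior on $\mathbb R^d$, $d\ge3$. When the guidance is evaluated on exact posterior samples, the least steering cost of an experiment worth $r\ge1$ nats is, up to universal constants,

$$\frac{r}{d^{2/3}(\log d)^{1/3}}+\frac{r^2}{d+r}.$$

The lower bound holds for arbitrary nonlinear, non-Gaussian likelihoods and assumes nothing about the accuracy of the guidance. Explicit experiments attain it, including the logarithm. Under additive Gaussian noise, the EIG is at most $1+\sqrt{d+1}$ times the cost, and this order is also optimal. When DPS samples replace exact ones, no bound holds for general likelihoods, even in dimension five.

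## 1 INTRODUCTION

Bayesian optimal experimental design (BOED) ranks experiments by their EIG, the mutual information between parameter and observation. For a diffusion prior, the EIG equals the expected energy of the exact drift that steers the prior to the posterior (Föllmer, 1985; Franzese et al., 2024). That drift is rarely available. The MINDE-DPS method of Anonymous (2026) replaces it by the DPS guidance (Chung et al., 2023), which differentiates the log-likelihood at a denoised estimate. Designs are then scored by the resulting *steering cost*.

The analysis of that method bounds its error in terms of the discrepancy between the two drifts. This discrepancy is large for informative measurements even in a scalar linear model, where the plug-in energy exceeds the exact one (Meng, 2026). An overestimate can still be useful, since it permits discarding every design with a low score. We therefore ask about the opposite error: *how much information can an experiment have if its steering cost is small?*

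Existing information inequalities do not settle this. The logarithmic Sobolev inequality bounds the EIG by the likelihood gradient at the true parameter (Gross, 1975; Aras et al., 2019). The steering cost evaluates that gradient along the path of denoised estimates, and in high dimension this path reaches the typical set of the prior only at the last moment. Appendix A discusses related work further.

Our contributions are:

- **The minimal cost of information.** We determine, up to constants, the least steering cost at every information level of at least one nat. The cost can understate the EIG by a factor of order $d^{2/3}(\log d)^{1/3}$, and by no more.
- **An explicit certificate under Gaussian noise.** For every locally Lipschitz simulator, the factor is at most $1+\sqrt{d+1}$.
- **The role of the samples.** With the guidance evaluated on DPS samples, the cost can tend to zero while the EIG diverges in a fixed dimension.

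## 2 PROBLEM FORMULATION

### 2.1 BOED

Let $\gamma_t$ denote $\mathcal N(0,t\mathbf I_d)$ and its density, and let $\gamma=\gamma_1$. Write $P_tu(x)=\mathbb E\,u(x+\sqrt tZ)$, where $Z$ is always an independent standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change from line to line.

The prior is $\theta\sim\gamma$. A fixed design determines a jointly measurable likelihood $p(y\mid x)$, which is a probability density in $y$ for every $x\in\mathbb R^d$. We call it an *experiment* if it is positive and locally Lipschitz in $x$ and has finite EIG. Suppressing the dependence on $y$, put

$$f(x)=\frac{p(y\mid x)}{p(y)},\qquad \ell=\log f,\qquad \Lambda=\ell(\theta),\qquad I=\mathbb E\Lambda .$$

Thus $I$ is the EIG. With $\mathbb E_y$ denoting the predictive average,

$$\int f\,d\gamma=1,\qquad \mathbb E_yf(x)=1\quad\text{for every }x.\tag{1}$$

### 2.2 The Steering Cost in Brownian Time

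**DPS plug-in.** Let $\theta_\sigma=\theta+\sigma Z$ and $t=(1+\sigma^2)^{-1}$. The exact denoiser is $t\theta_\sigma$, so the DPS guidance is $g_{\rm DPS}=t\nabla\ell(t\theta_\sigma)$. The steering cost is

$$J=\frac12\int_0^\infty\mathbb E|g_{\rm DPS}|^2\,d(\sigma^2).$$

This is the population cost of Anonymous (2026) with infinite horizon and exact posterior samples. Such samples are free here, because the $\theta$ that generated $y$ is one.

The pair $(t\theta_\sigma,\theta)$ has the law of $(B_t,B_1)$ for a Brownian motion $B$. We therefore set $\theta=B_1$ and draw $y\sim p(\cdot\mid B_1)$. Since $|d(\sigma^2)|=dt/t^2$,

$$J=\frac12\int_0^1\mathbb E|\nabla\ell(B_t)|^2dt=\frac12\,\mathbb E_y\!\int|\nabla\ell|^2\,W\,dx,\qquad W=\int_0^1(P_{1-t}f)\,\gamma_t\,dt.\tag{2}$$

We write $\mathbb E^0$ for expectation when $y$ and $B$ are independent, so that $\mathbb E[\,\cdot\,]=\mathbb E^0[f(B_1)\,\cdot\,]$.

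**Exact guidance.** We use the following classical facts, with MI denoting mutual information.

**Proposition 1** (Föllmer, 1985; Lehec, 2013). *Let $y'$ be conditionally independent of $B$ given $B_1$, with $I'=\mathrm{MI}(B_1;y')<\infty$. Let $f'$ be the posterior density given $y'$ with respect to $\gamma$, and let $g_t=\nabla\log P_{1-t}f'(B_t)$. Then $(g_t)_{t<1}$ is a martingale and*

$$\mathrm{MI}(B_t;y')=\frac12\int_0^t\mathbb E|g_s|^2ds\le tI',\qquad 0\le t\le1.$$

**Two operations.** Running experiments independently on disjoint blocks of coordinates adds their values of $I$ and of $J$. Unused coordinates affect neither. Running an experiment with probability $p$, and otherwise reporting a blank symbol, multiplies both by $p$.

## 3 INFORMATION BOUNDS

### 3.1 Arbitrary Likelihoods

Set $K_d=d^{2/3}(\log d)^{1/3}$.

**Theorem 2** (Minimal steering cost). *For all $d\ge3$ and $r\ge1$, the infimum over experiments on $\mathbb R^d$ satisfies*

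$$c\left(\frac r{K_d}+\frac{r^2}{d+r}\right)\le\inf\{J: I\ge r\}\le C\left(\frac r{K_d}+\frac{r^2}{d+r}\right).$$

*In particular, every experiment with $I\ge1$ satisfies*

$$I\le C\min\big\{K_dJ,\ J+\sqrt{dJ}\big\}.\tag{3}$$

The cheapest price per nat is of order $1/K_d$ up to $(d/\log d)^{1/3}$ nats. It then grows like $r/d$, and it is of constant order beyond $d$ nats. The lower bound is proved in Appendix B and the upper bound in Appendix C.

The following heuristic explains the exponents. Consider an experiment worth $L$ nats, and the last $\delta$ units of Brownian time.

1. Over the whole path, $\ell$ must rise by about $L$ across a distance $\sqrt d$. This costs $L^2/d$.
2. If $\ell$ changes by order one during the final window, that change costs $1/(\delta d)$.
3. Otherwise the path stays near the posterior during the window and meets its boundary. Gaussian isoperimetry suggests a cost of $L\delta$, and grading the boundary over many scales lowers this to $L\delta/\log d$.

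The three costs agree when $\delta=L^{-2}$ and $d=L^3\log d$. The ratio $I/J$ is then $K_d$.

### 3.2 Gaussian Observations

**Theorem 3** (Gaussian noise). *If $y=\mathcal F(\theta)+\mathbf n$, with $\mathcal F$ locally Lipschitz and $\mathbf n$ independent nondegenerate Gaussian noise, then*

$$I\le(1+\sqrt{d+1})\,J.$$

*For all large $d$, some experiment of this form with scalar output has $I\ge1$ and $J\le C/\sqrt d$.*

For the first measurement in the four-dimensional source-localization benchmark of Anonymous (2026), this gives $I\le(1+\sqrt5)J$.

### 3.3 Evaluation on DPS Samples

In Brownian time, the DPS sampler is $dX_t=\nabla\ell(X_t)\,dt+dB_t$ with $X_0=0$, driven by noise independent of $y$. Anonymous (2026) evaluates the guidance along these trajectories or on re-noised copies of their endpoints. Let $\widehat J$ denote either version. That is, replace $B_t$ in (2) by $X_t$ or by $tX_1+\sqrt{t(1-t)}Z$.

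**Proposition 4.** *For every $d\ge5$, there is a sequence of experiments with $I\to\infty$ and $\widehat J\to0$.*

Theorem 3 and Proposition 4 are proved in Appendix D.

## 4 EXTREMAL EXPERIMENTS

The extremal experiment uses most of the coordinates as a clock. Their squared norm at the denoised estimate reveals the diffusion time. The likelihood of the remaining coordinates is flat on a ball, and this ball widens as the clock runs backward. The path of denoised estimates therefore stays where the gradient is small.

Let $k$ be a large integer and $n=\lceil k^3\log k\rceil$. For $x=(x',x'')\in\mathbb R^k\times\mathbb R^n$, define the clock $T(x)=k^2|x''|^2/n$. Put

$$G(a)=\int_0^a(1+|b|)^{-2/3}db,$$

and let $m(a)$ be $G(a)+8a/k$ clipped to $[-3k,3k]$. With $\epsilon=k^{-1/2}$ and $\lambda=1+\log(1/\epsilon)$, define the boundary profile $w=\omega^2$ by

$$\lambda\,\omega(u)=\begin{cases}e^{u/\epsilon-1},&u\le\epsilon,\\ 1+\log(u/\epsilon),&\epsilon\le u\le1,\\ \lambda,&u\ge1.\end{cases}$$

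The observation is $y=(\theta'+z_0,\ T(\theta)+a_0)$. The noise $(z_0,a_0)\in\mathbb R^k\times\mathbb R$ is independent of $\theta$ and has density

$$\pi(z,a)\propto e^{-|G(a)|-m(a)}\,w\big(u(z,a)\big),\qquad u(z,a)=m(a)-k\log\frac{|z|}{\sqrt k}.\tag{4}$$

**Proposition 5** (Clock experiment). *For all $k\ge k_0$, where $k_0$ is universal, this experiment has $I\ge ck$ and $J\le C/(k\log k)$.*

Its information thus diverges while its cost vanishes. For comparison, the linear experiment $y=\sqrt\rho\,\theta_1+\mathcal N(0,1)$ has $I=\frac12\log(1+\rho)$ and, by (2), $J=\rho/2+\rho^2/4$. For a suitable $\rho\asymp1/(k\log k)$, the steering cost prefers the linear experiment to the clock experiment. That choice loses a factor of order at least $K_d$ in information.

## 5 DISCUSSION

**What a low score certifies.** By (3), a small steering cost bounds the EIG however inaccurate the guidance is. The certificate also bounds the candidate's average EIG at later design steps. Indeed, $\mathrm{MI}(\theta;y\mid H)\le\mathrm{MI}(\theta;y)$ whenever $y$ and the history $H$ are independent given $\theta$. A high score says less, since the linear example has $J=(e^{4I}-1)/4$.

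**Practical relevance.** Evaluating the guidance on noised copies of the parameter that generated $y$ removes the inner DPS run. By Proposition 4, it also provides a guarantee that the DPS-sampled cost lacks. Because the likelihood is arbitrary, our bounds cover any prior produced from a Gaussian latent vector by a locally Lipschitz map, provided the steering is done in the latent space.

**Limitations and future directions.** We assume continuous time and the exact isotropic Gaussian denoiser. We do not treat diffusions run directly on other priors, or general likelihoods with $I<1$. The constants in Theorem 2 are not optimized, and the clock experiment is a worst case rather than a model of a physical sensor.

## REFERENCES

Anonymous. Latent-time steering for Bayesian optimal experimental design. Submitted to ICLR 2027, 2026.

E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

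H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.

R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. arXiv:1903.04522, 2019.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

G. Franzese, M. Bounoua, and P. Michiardi. MINDE: Mutual information neural diffusion estimation. *ICLR*, 2024.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 118, 1994.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

X. Meng. Posterior information dynamics of diffusion models for linear inverse problems. arXiv:2608.21709, 2026.

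J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 1961.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

J. Xu, D. Zeng, J. Paisley, and Q. Zhao. What do flow-based inverse solvers approximate? A posterior-transport view. arXiv:2606.24516, 2026.

## A RELATED WORK

**Plug-in guidance.** Theorem 3 of Anonymous (2026) assumes bounded guidance fields and leaves their discrepancy as an error term. Meng (2026, Appendix B.3) computes the exact and plug-in energies for a scalar linear Gaussian model, and our linear example is the time integral of that calculation. Porteous et al. (2026) give a Feynman–Kac formula for the bias of the DPS output. Xu et al. (2026) prove a Wasserstein lower bound on the error of plug-in guidance. These last two works concern the sampled distribution. We know of no earlier bound on the EIG by the plug-in cost and the dimension alone for nonlinear likelihoods.

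**Functional inequalities.** The Gaussian logarithmic Sobolev inequality gives $I\le\frac12\mathbb E|\nabla\ell(B_1)|^2$. Aras et al. (2019) develop such bounds for other priors, and Eldan et al. (2019) refine the inequality using the exact drift. The stochastic proof (Lehec, 2013) relies on that drift being a martingale. The process $\nabla\ell(B_t)$ is not one, and its energy can concentrate near $t=1$.

**Techniques.** We borrow the pairing of hypercontractivity with a semigroup gradient bound from Ledoux (1994), and the logarithmic test function from Moser (1961). The level-set decomposition is Maz'ya's truncation method. The profile $\omega$ is the classical logarithmic cutoff from planar capacity estimates.

## B PROOF OF THE LOWER BOUND IN THEOREM 2

Assume $J<\infty$. Since $\mathbb E(|B_t|^2-2d)_+\le1$ for $t\le 1$, any random variable $0\le Y\le b$ satisfies

$$\mathbb E[Y|B_t|^2]\le2d\,\mathbb EY+b.\tag{5}$$

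By (1), $\mathbb E^0e^{\ell_+(B_t)}\le2$. The Donsker–Varadhan inequality and Proposition 1 therefore give

$$\mathbb E\,\ell_+(B_t)\le tI+1.\tag{6}$$

### B.1 Large Values of the Log-Likelihood

**Lemma 6** (Transport identity). *In the setting of Proposition 1, let $v_t=\frac12g_t+\frac1{2t}B_t$ and $0<s<1$. Let $\Psi(x)=\Psi(y',x)$ be bounded and locally Lipschitz in $x$, with $\int_s^1\mathbb E|\nabla\Psi(B_t)|^2dt<\infty$. Then*

$$\mathbb E\Psi(B_1)-\mathbb E\Psi(B_s)=\int_s^1\mathbb E[\nabla\Psi(B_t)\cdot v_t]\,dt.$$

*Proof.* Given $y'$, the density of $B_t$ is $q_t=h_t\gamma_t$ with $h_t=P_{1-t}f'$. The backward and forward heat equations give

$$\partial_tq_t=-\nabla\cdot\Big(q_t\big(\tfrac12\nabla\log h_t+\tfrac x{2t}\big)\Big).$$

Test this against $\Psi$ times a cutoff at radius $R$, and average over $y'$. The term containing the gradient of the cutoff is $O(1/R)$, because $\int_s^1\mathbb E|v_t|^2dt<\infty$. Let $R\to\infty$. □

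**Lemma 7.** *For every $R\ge1$,*

$$\mathbb E(\Lambda-R)_+\le I/4+1+C\sqrt{J(I+1)(1+d/R)}.$$

*Proof.* Apply Lemma 6 with $y'=y$, $s=1/4$ and $\Psi=\min\{(\ell-R)_+,b\}$. By (6), $\mathbb E\Psi(B_{1/4})\le I/4+1$ and $\mathbb P(\ell(B_t)>R)\le(I+1)/R$. Proposition 1 and (5) then give

$$\int_{1/4}^1\mathbb E\big[\mathbf 1_{\ell(B_t)>R}|v_t|^2\big]dt\le C(I+1)(1+d/R).$$

Apply Cauchy–Schwarz and let $b\to\infty$. □

### B.2 Regularizing the Likelihood

In B.2 and B.3, $d$ exceeds a large universal constant. Put $L=(d/\log d)^{1/3}$, $\delta=L^{-2}$ and $K=K_d$. Then

$$K=\frac dL=\frac{\log d}\delta=\delta dL,\qquad L^2\le\sqrt{Ld}\le K.\tag{7}$$

We write $\varepsilon_d$ for any quantity that decays faster than every power of $d$, uniformly over experiments.

Let $\mathcal S=\{x:\big||x|^2-d\big|\le L^2\}$. Choose a smooth $\zeta:\mathbb R^d\to[0,1]$ that is supported in $\mathcal S$, equals 1 where $\big||x|^2-d\big|\le L^2/2$, and has $|\nabla\zeta|\le1$. For $0\le s\le\delta$,

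$$\log\frac{\gamma_{1-s}(x)}{\gamma(x)}=-\frac{s(|x|^2-d)}{2(1-s)}+O(ds^2),$$

which is bounded on $\mathcal S$. Since $\delta d=o(L^2)$, chi-square concentration gives $\gamma_{1-s}(\zeta\ne1)\le2e^{-cL^4/d}$. Hence, for $t\in[1-\delta,1]$,

$$\gamma_t(\zeta\neq1)\le\varepsilon_d,\qquad\text{and on }\mathcal S:\quad c\gamma\le\gamma_t\le C\gamma,\quad \gamma\int_0^\delta P_sf\,ds\le CW.\tag{8}$$

The weight $W$ in (2) can be tiny on a narrow spike of $f$. The next lemma removes such spikes at a price controlled by $J$.

**Lemma 8.** *There is a positive, locally Lipschitz $\tilde f\le f$ such that $\tilde f\gamma\le CdW$ on $\mathcal S$ and, with $\mathcal B=\{\tilde f<f\}$,*

$$\mathbb E_y\int_{\mathcal B}\zeta^2\big(f+d^{-1/2}|\nabla\tilde f|\big)\,d\gamma\le CJ+\varepsilon_d.$$

*Proof.* Let $\kappa(s)=(1-s/\delta)^{d\delta}$, and set

$$U=\int_0^\delta\kappa\,P_sf\,ds,\qquad V=\int_0^\delta|\kappa'|\,P_sf\,ds.$$

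Both are locally bounded, since $f$ is continuous and in $L^1(\gamma)$. Integration by parts in $s$ gives $f=V-\frac12\Delta U$ in distributions, so $U\in C^1$. By (8), $U\gamma\le CW$ on $\mathcal S$.

On $[0,\delta/2]$ we have $|\kappa'|\le2d\kappa$. Cauchy–Schwarz on the remaining interval gives

$$V\le2dU+\sqrt{UQ},\qquad Q=\int_{\delta/2}^\delta\frac{\kappa'^2}{\kappa}P_sf\,ds.$$

By (1), $\mathbb E_yQ\le d^2\,2^{2-d\delta}\le\varepsilon_d$.

Put $\rho=\log_+\big(f/(10dU)\big)$ and $a=\nabla\log U$, so that $\nabla\rho=\nabla\ell-a$ on $\{\rho>0\}$. Test the equation against $\zeta^2\rho\gamma$, and use $|x|^2\le2d$ on $\mathcal S$:

$$\begin{aligned}\int\zeta^2\rho(f-V)\,d\gamma&=\frac12\int_{\rho>0}U\big[-\zeta^2|a|^2+\zeta a\cdot(\zeta\nabla\ell+2\rho\nabla\zeta-\zeta\rho x)\big]d\gamma\\&\le\int_{\rho>0}U\big[-\tfrac14\zeta^2|a|^2+\tfrac34\zeta^2|\nabla\ell|^2+3\rho^2|\nabla\zeta|^2+\tfrac32d\zeta^2\rho^2\big]d\gamma.\end{aligned}$$

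We have $\rho V\le2dU\rho+dU\rho^2+Q$. On $\{\rho>0\}$, the identity $dU=fe^{-\rho}/10$ gives $dU(2\rho+\frac52\rho^2)\le f\rho/4$ and $U\rho^2\le f$. Absorb the first of these terms into the left side and average over $y$. By (1), (2) and (8),

$$\mathbb E_y\int_{\rho>0}\zeta^2\big(f\rho+U|a|^2\big)d\gamma\le CJ+\varepsilon_d.$$

Take $\tilde f=\min\{f,30dU\}$. On $\mathcal B$ we have $\rho>1$ and $d^{-1/2}|\nabla\tilde f|=30\sqrt d\,U|a|\le f+15U|a|^2$, which proves the claim. □

### B.3 Moderate Values of the Log-Likelihood

Let $A\ge2$ be an integer, to be fixed in Step 2. Set $N=\lfloor\Lambda\rfloor$ if $A\le\lfloor\Lambda\rfloor\le L$, and $N=0$ otherwise. By (6), $\mathbb EN\le I+1$.

**Lemma 9.** *For a suitable universal $A$,*

$$\mathbb EN\le(I+1)/4+C\sqrt{KJ(I+1)}+CKJ+\varepsilon_d.$$

*Proof.* All sums run over integers $A\le j\le L$. Let $p_j=\mathbb P(N=j)$ and $\psi_j(z)=\min\{(z-j+1)_+,1\}$. Define the $[0,1]$-valued functions

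$$\phi_j=\zeta^2\psi_j(\log\tilde f),\qquad w_j=e^{-j-1}f\,\mathbf 1_{\{j\le\ell<j+1\}},\qquad h_{j,t,\alpha}(x)=P_{1-\alpha^2t}\,w_j(\alpha x),$$

where $0\le\alpha\le1$. Set

$$F_j(\alpha)=\frac{e^{j+1}}\delta\int_{1-\delta}^1\mathbb E^0\big[h_{j,t,\alpha}(B_t)\,\phi_j(B_t)\big]dt.$$

Under $\mathbb E^0$, the process $M_t=h_{j,t,\alpha}(B_t)$ is the conditional expectation of $w_j(\alpha B_1+\sqrt{1-\alpha^2}Z)$ given $y$ and $B_{[0,t]}$. It is therefore a martingale with values in $[0,1]$ and mean $e^{-j-1}p_j$.

We show that $F_j$ is large at $\alpha=1$, that it is small at $\alpha_j=1-A/j$, and that $J$ controls the difference.

**Step 1 (Full correlation).** We have $F_j(1)=\delta^{-1}\int_{1-\delta}^1\mathbb E[\mathbf 1_{N=j}\phi_j(B_t)]\,dt$, and pointwise

$$\phi_j\ge\psi_j(\ell)-(1-\zeta^2)-\zeta^2\mathbf 1_{\mathcal B}\mathbf 1_{\ell>j-1}.$$

In $\sum_jjF_j(1)$, the second term subtracts at most $\varepsilon_d$. The third subtracts at most $CLJ+\varepsilon_d$. This follows from (8) and Lemma 8, because $h_{j,t,1}\le1$ and $\sum_je^{j+1}\mathbf 1_{\ell>j-1}\le Cf$.

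For the first term, apply Lemma 6 with $y'=(y,N)$ and $\Psi=N\psi_N(\ell)$, so that $\Psi(B_1)=N$. Comparison with a geometric law bounds the entropy of $N$ by $(\mathbb EN+1)\log2$. Hence $I'\le2(I+1)$. By Proposition 1, (5) and (7),

$$\int_{1-\delta}^1\mathbb E[N^2|v_t|^2]\,dt\le C\big(L^2I'+\delta dL\,\mathbb EN+\delta L^2\big)\le CK(I+1).$$

Since $|\nabla\Psi|\le N|\nabla\ell|$, Cauchy–Schwarz gives

$$\sum_jjF_j(1)\ge\mathbb EN-C\sqrt{KJ(I+1)}-CKJ-\varepsilon_d.\tag{9}$$

**Step 2 (Reduced correlation).** Nelson's (1973) hypercontractive inequality states that $\mathbb E[u(X)w(X')]\le\|u\|_{1+\alpha}\|w\|_{1+\alpha}$ for standard Gaussian vectors $X,X'$ with coordinatewise correlation in $[0,\alpha]$. Apply it, for fixed $y$, to $B_t/\sqrt t$ and $\alpha B_1+\sqrt{1-\alpha^2}Z$, whose correlation is $\alpha\sqrt t$.

Let $\mu_j=\gamma(\ell>j-1)$, so that $\mu_j\le e^{1-j}$ by (1). We have $\int w_j\,d\gamma\le\mu_j$ and, by (8), $\int\phi_j\,d\gamma_t\le C\mu_j$. Therefore

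$$F_j(\alpha_j)\le Ce^j\,\mathbb E_y\mu_j^{2/(1+\alpha_j)}\le Ce^{-A/4}e^j\,\mathbb E_y\mu_j.$$

Moreover,

$$\sum_jje^j\,\mathbb E_y\mu_j=\mathbb E\Big[e^{-\Lambda}\sum_jje^j\mathbf 1_{\Lambda>j-1}\Big]\le C(I+1).$$

These constants do not depend on $A$, so we can fix $A$ such that

$$\sum_jjF_j(\alpha_j)\le(I+1)/4.\tag{10}$$

**Step 3 (Derivative in the correlation).** Fix $y$ and $t<1$, and write $h=h_{j,t,\alpha}$. Then $\alpha\,\partial_\alpha h=x\cdot\nabla h-t\Delta h$, and so

$$\partial_\alpha\int h\phi_j\,d\gamma_t=\frac t\alpha\int\nabla h\cdot\nabla\phi_j\,d\gamma_t,\qquad \frac{\nabla h(x)}\alpha=\frac{\mathbb E_Z\big[Z\,w_j(\alpha x+\sqrt{1-\alpha^2t}\,Z)\big]}{\sqrt{1-\alpha^2t}}.$$

Hölder's inequality in the direction of $\nabla h$ gives the first bound below, and (1) gives the second:

$$\frac{|\nabla h|}\alpha\le\frac{Ch^{3/4}}{\sqrt{1-\alpha^2}},\qquad e^{j+1}\,\mathbb E_y\frac{|\nabla h|}\alpha\le\frac{\sqrt d}{\sqrt{1-\alpha^2}}.$$

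Use the second bound for the part of $\nabla\phi_j$ containing $\nabla\zeta$, and the first for the rest. Outside $\mathcal B$ we have $\nabla\log\tilde f=\nabla\ell$ almost everywhere. With $D_j=(\mathcal S\setminus\mathcal B)\cap\{j-1<\ell<j\}$, we obtain

$$F_j(1)-F_j(\alpha_j)\le C\int_{\alpha_j}^1\frac{E_j(\alpha)+b_j+\varepsilon_d}{\sqrt{1-\alpha^2}}\,d\alpha,\tag{11}$$

where

$$E_j(\alpha)=\frac{e^j}\delta\,\mathbb E^0\!\int_{1-\delta}^1M_t^{3/4}\,(\mathbf 1_{D_j}|\nabla\ell|)(B_t)\,dt,\qquad b_j=\mathbb E_y\int_{\mathcal B}\zeta^2|\nabla\tilde f|\,\mathbf 1_{\{j-1<\log\tilde f<j\}}\,d\gamma.$$

By Lemma 8, $\sum_jb_j\le C\sqrt d\,J+\varepsilon_d$.

**Step 4 (Remaining occupation time).** Let $\tau_t=1/d+\int_t^1\mathbf 1_{D_j}(B_s)\,ds$. Along every path,

$$\int_{1-\delta}^1\frac{\mathbf 1_{D_j}(B_t)}{\tau_t}\,dt=\log\frac{\tau_{1-\delta}}{\tau_1}\le\log d.$$

Cauchy–Schwarz therefore gives

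$$E_j(\alpha)^2\le\frac{e^{2j}\log d}{\delta^2}\;\mathbb E^0\Big[\sup_tM_t^{3/2}\Big]\;\mathbb E^0\!\int_{1-\delta}^1\tau_t\,(\mathbf 1_{D_j}|\nabla\ell|^2)(B_t)\,dt.$$

By Doob's $L^{3/2}$ inequality and $M\le1$, the first expectation is at most $Ce^{-j}p_j$.

For the second, note that $e^j\mathbf 1_{D_j}\le ef$ and that $f=\tilde f$ on $D_j$. For $x\in D_j$, (8) and Lemma 8 give

$$e^j\,\mathbb E^0[\tau_t\mid y,B_t=x]\,\gamma_t(x)\le C\Big(\frac{\tilde f(x)}d+\int_0^\delta P_sf(x)\,ds\Big)\gamma(x)\le CW(x).$$

The second expectation is thus at most $C\delta e^{-j}J_j$, where $J_j=\mathbb E_y\int_{D_j}|\nabla\ell|^2W\,dx$. By (7), $E_j(\alpha)\le C\sqrt{Kp_jJ_j}$.

**Step 5 (Summation).** The sets $D_j$ are disjoint, so $\sum_jJ_j\le2J$. Also $\int_{\alpha_j}^1(1-\alpha^2)^{-1/2}d\alpha\le2\sqrt{A/j}$. Multiply (11) by $j$ and sum:

$$\begin{aligned}\sum_jj\big(F_j(1)-F_j(\alpha_j)\big)&\le C\sum_j\sqrt{Kjp_jJ_j}+C\sqrt{Ld}\,J+\varepsilon_d\\&\le C\sqrt{KJ(I+1)}+CKJ+\varepsilon_d.\end{aligned}$$

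Combining this with (9) and (10) proves the lemma. □

### B.4 Conclusion of the Proof

Pointwise, $\Lambda\le A+N+2(\Lambda-L/2)_+$. Lemmas 7 and 9, together with $d/L=K$, give

$$I\le\tfrac34I+C+C\sqrt{KJ(I+1)}+CKJ.$$

Hence $I\le C_0(1+K_dJ)$ for all $d\ge d_0$, with $C_0$ and $d_0$ universal.

Next, suppose $I\ge8$. Use $I\le R+\mathbb E(\Lambda-R)_+$ and Lemma 7 with $R=I/4$. This gives $I\le C\sqrt{J(I+d)}$.

Now let $d\ge3$ and $I\ge1$. Fix a universal integer $b\ge\max\{8,d_0,2C_0\}$. Apply both inequalities to $b$ independent copies of the experiment, which have dimension $bd$, information $bI$ and cost $bJ$. Since $K_{bd}\le CK_d$, we get $J\ge cI/K_d$ and $J\ge cI^2/(d+I)$. Both right-hand sides increase with $I$, which proves the lower bound and (3). □

## C DETAILS OF THE EXTREMAL EXPERIMENTS

### C.1 Proof of Proposition 5

**Step 1 (Information).** The density (4) is positive, bounded and locally Lipschitz, with $w=1$ near $z=0$. Let $u_0=u(z_0,a_0)$. In polar coordinates, $|z|^{k-1}d|z|\propto e^{m(a)-u}du$. Thus $a_0$ and $u_0$ are independent, with densities proportional to $e^{-|G(a)|}$ and $e^{-u}w(u)$. The latter function has integral at least $1/e$.

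The noise has finite second moments and a bounded density, so $I<\infty$. Since $|z_0|^2=ke^{2(m(a_0)-u_0)/k}$ and $m\le3k$, we have $\mathbb E|z_0|^2\le Ck$. Estimating $\theta'$ linearly from $\theta'+z_0$ and using the Gaussian maximum-entropy bound gives

$$I\ge\frac k2\log\Big(1+\frac k{\mathbb E|z_0|^2}\Big)\ge ck.$$

**Step 2 (Guidance).** Write $t=1-s/k^2$ with $0\le s\le k^2$, so that $J=\frac1{2k^2}\int_0^{k^2}\mathbb E|\nabla\ell(B_t)|^2ds$. The residuals at $B_t$ are

$$z_s=z_0+B_1'-B_t',\qquad a_s=a_0+T(B_1)-T(B_t).$$

Put $u_s=u(z_s,a_s)$. The function $\beta=w'/w$ is nonincreasing, is at most $2\sqrt k$, and vanishes on $(1,\infty)$. Where $u\le1$ we have $|z|^2\ge ck$, because $m\ge-3k$. Differentiating (4) and using $k^4/n\le k/\log k$, we find

$$|\nabla\ell(B_t)|^2\le C\Big(1+\frac{|B_t''|^2}n\Big)\Big[k\beta(u_s)^2+\frac k{\log k}\big(G'(a_s)^2+k^{-2}\big)\Big].\tag{12}$$

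The square bracket is at most $Ck^2$. By Cauchy–Schwarz, discarding an event of probability $k^{-8}$ for each $s$ changes $J$ by at most $Ck^{-2}$.

**Step 3 (The path leaves the boundary layer).** Fix $s$. The tails of $a_0$ and $u_0$, together with Gaussian and chi-square tail bounds, show that with probability at least $1-k^{-8}$,

$$|a_0|\le\log^4k,\qquad-\tfrac12\le u_0\le\log^2k,\qquad|B_t''|^2\le2n,$$

$$a_s-a_0\ge\frac s2-C\sqrt{\frac sk},\qquad|z_s|^2-|z_0|^2\le\frac{2s}k+C\sqrt{\frac{s\log k}k}.$$

For the last two bounds, expand each square around the independent increment $B_1-B_t$. The first two bounds imply $k/2\le|z_0|^2\le2k$. We work on this event, where

$$a_s\ge a_0+\frac s4-\frac Ck,\qquad k\log\frac{|z_s|}{|z_0|}\le\frac{2s}k+C\sqrt{\frac{s\log k}k}.\tag{13}$$

The function $m$ is nondecreasing and 2-Lipschitz, and it is not clipped on $[a_0,a_0+s/4]$. Its linear part cancels the term $2s/k$ in (13), so

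$$u_s-u_0\ge G(a_0+s/4)-G(a_0)-C\sqrt{\frac{s\log k}k}-\frac Ck.$$

Let $\nu=(1+|a_0|)^{-1}$. The increment of $G$ is at least $\frac\nu8\min\{s,s^{1/3}\}$. For large $k$, the two error terms total at most half of this lower bound plus $\epsilon$. For $s\le1$ this follows from the arithmetic–geometric mean inequality, and for $1\le s\le k^2$ it follows from $\sqrt{s/k}\le s^{1/3}k^{-1/6}$. Hence

$$u_s\ge u_0-\epsilon+\frac\nu{16}\min\{s,s^{1/3}\}.$$

If $s\ge(32/\nu)^3$, then $u_s>1$ and $\beta(u_s)=0$. Otherwise $\min\{s,s^{1/3}\}\ge c\nu^2s$. In both cases,

$$\beta(u_s)\le\beta(u_0-\epsilon+c\nu^3s).$$

**Step 4 (Integration).** Since $\nu$ is independent of $u_0$ and $\mathbb E\nu^{-3}\le C$,

$$\mathbb E\int_0^\infty\beta(u_0-\epsilon+c\nu^3s)^2ds\le C\int_{-\infty}^1\beta(u)^2\,\mathbb P(u_0\le u+\epsilon)\,du.$$

For $u\le\epsilon$, the probability is at most $C\lambda^{-2}\epsilon e^{u/\epsilon}$ and $\beta=2/\epsilon$. This range contributes at most $C\lambda^{-2}$. For $\epsilon\le u\le1$, the probability is at most $Cu\,w(u)$. This range contributes at most

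$$C\int_\epsilon^1u\,\omega'(u)^2du\le\frac C\lambda\le\frac C{\log k}.$$

Finally, (13) gives $G'(a_s)^2\le\big(1+(a_0-1+s/4)_+\big)^{-4/3}$. The integral of this bound over $s$ is at most $C(1+|a_0|)$, whose mean is bounded. Substituting these estimates into (12) yields $J\le C/(k\log k)$. □

### C.2 Proof of the Upper Bound in Theorem 2

Let $d_k=k+\lceil k^3\log k\rceil$, and suppose first that $d\ge d_{k_0}$. Let $k_1\asymp(d/\log d)^{1/3}$ be the largest $k$ with $d_k\le d$. For $k_0\le k\le k_1$, run $\lfloor d/d_k\rfloor$ clock experiments on disjoint blocks. For a universal $c_1>0$, this gives

$$I\ge r_k:=\frac{c_1d}{k^2\log k},\qquad J\le\frac{Cd}{k^4\log^2k}\le\frac{Cr_k^2}d.$$

Consecutive values of $r_k$ have bounded ratios, so this covers $r_{k_1}\le r\le r_{k_0}$. For $r<r_{k_1}$, run the experiment with $k=k_1$ with probability $r/r_{k_1}$. Its cost is at most $Cr\,r_{k_1}/d\le Cr/K_d$.

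In the remaining cases, $r>r_{k_0}\ge cd$ or $d<d_{k_0}$, it suffices to achieve $J\le Cr$. Observe the first three coordinates of $\theta$ with additive noise $\epsilon\eta$, where now $0<\epsilon<1$ is free and $\eta$ has density proportional to $(1+|\eta|^2)^{-3}$. Comparing differential entropies gives $3\log(1/\epsilon)-C\le I<\infty$.

At residual $z$ we have $|\nabla\ell|^2\le36/(\epsilon^2+|z|^2)$. The residual at $B_t$ has the law of $\epsilon\eta+\sqrt{1-t}\,Z$. Since $\sup_b\mathbb E|b+Z|^{-2}<\infty$ in $\mathbb R^3$,

$$J\le C\int_0^1\min\{\epsilon^{-2},(1-t)^{-1}\}\,dt\le C\log(e/\epsilon).$$

Choosing $\log(1/\epsilon)=(r+C)/3$ completes the proof. □

## D ADDITIONAL PROOFS

*Proof of Theorem 3.* Whiten the noise. The Gaussian maximum-entropy bound gives $I\le\frac12\sum_i\operatorname{Var}\mathcal F_i(B_1)$. Also $\nabla\ell(x)=D\mathcal F(x)^\top(\mathcal F(B_1)-\mathcal F(x)+\mathbf n)$, and averaging over $\mathbf n$ gives $J\ge\frac12\sum_i\int_0^1\mathbb E|\nabla\mathcal F_i(B_t)|^2dt$. It therefore suffices to prove

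$$\operatorname{Var}u(B_1)\le(1+\sqrt{d+1})\int_0^1\mathbb E|\nabla u(B_t)|^2dt.\tag{14}$$

By truncation and cutoff, we may take $u$ Lipschitz with compact support. Fix $t$ and let $H(z)=u(\sqrt tz)-\mathbb Eu(B_t)$. Put $X^2=\mathbb E[|Z|^2H(Z)^2]$ and $Y^2=\mathbb E|\nabla H(Z)|^2=t\,\mathbb E|\nabla u(B_t)|^2$. Gaussian integration by parts and the Gaussian Poincaré inequality give

$$X^2=d\,\mathbb EH^2+2\,\mathbb E[H\,Z\cdot\nabla H]\le dY^2+2XY.$$

Thus $X\le(1+\sqrt{d+1})Y$. Since $\frac d{dt}\operatorname{Var}u(B_t)=t^{-1}\mathbb E[H\,Z\cdot\nabla H]\le XY/t$, integration in $t$ proves (14).

For sharpness, use unit noise and let $\mathcal F(x)$ be $b$ times the clipping of $(|x|^2-d)/\sqrt d$ to $[-1,1]$. As $d\to\infty$, $\mathcal F(\theta)/b$ converges in law to a clipped Gaussian, which has a continuous component. By lower semicontinuity of mutual information, a large constant $b$ gives $I\ge1$ for all large $d$. Both $\mathcal F$ and $\nabla\mathcal F$ are bounded, and $\nabla\mathcal F$ vanishes unless $\big||x|^2-d\big|\le\sqrt d$. Hence

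$$J\le C\int_0^1\mathbb P\Big(\big|t|Z|^2-d\big|\le\sqrt d\Big)dt\le C\sqrt d\;\mathbb E|Z|^{-2}\le C/\sqrt d.\qquad\square$$

*Proof of Proposition 4.* We use only five coordinates, so take $d=5$. Let $b$ be the probability density proportional to $(1-|z|^2)_+^{20}$. For $0<\epsilon<1$, set

$$p(y\mid x)=\tfrac12\gamma(y)+\tfrac12\epsilon^{-5}b\big((y-x)/\epsilon\big).$$

Revealing the mixture component adds at most $\log2$ nats, so $I\ge\frac52\log(1/\epsilon)-C$. Also $f\le1+C\epsilon^{-5}/\gamma(y)$, so $I<\infty$.

The gradient $\nabla\ell$ vanishes outside the ball of radius $\epsilon$ around $y$. Inside the ball, $|\nabla b|\le Cb^{19/20}$ gives $|\nabla\ell|^2\le C\epsilon^{-5/2}\gamma(y)^{-1/10}$.

Brownian motion in $\mathbb R^5$ hits this ball with probability at most $(\epsilon/|y|)^3$. Until it does, the DPS trajectory coincides with it. At any fixed time, each of the two evaluation points defining $\widehat J$ therefore lies in the ball with probability at most $2(\epsilon/|y|)^3$. Since $p(y)\le Ce^{-|y|^2/4}$,

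$$\widehat J\le C\epsilon^{1/2}\,\mathbb E_y\big[|y|^{-3}\gamma(y)^{-1/10}\big]\le C\epsilon^{1/2}.$$

Let $\epsilon\to0$. □
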